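\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cW}{\mathcal{W}}

\title{\bf Sharp dimension thresholds for structure-reversible skip free reflecting random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study irreducible skip free reflecting random walks on the $d$ dimensional orthant which are structure-reversible, that is, whose stationary time reversal is again such a walk. Suppose that the interior increments generate an irreducible walk on $\Z^d$. For $d\le4$, we prove that the stationary distribution is piecewise geometric and light tailed, and that structure-reversibility is a semialgebraic condition on the transition probabilities. All three conclusions fail for every $d\ge5$, even for reversible walks. In particular, a five dimensional walk which runs Euclid's algorithm has a power law tail with any prescribed positive index. Without the assumption on the interior increments, the conclusions hold for $d\le3$ and fail for $d=4$. They hold in every dimension if each jump changes at most two coordinates. The examples for $d\ge5$ use just one other jump and its reverse.
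\end{abstract}

\section{Introduction}

A reflecting random walk on the orthant $\Z_+^d$ is a Markov chain whose increment distribution depends only on which coordinates vanish. It describes $d$ queues whose rates may change when some of them are empty. Its stationary distribution is rarely explicit, and time reversal is a classical way to find the exceptions (see \cite{Kelly,Miyazawa}).

Kobayashi, Miyazawa and Shimizu \cite{KMS} call such a walk structure-reversible if it has a stationary distribution under which the reversed chain is also a reflecting random walk. They take $d=2$, and assume that the walk is skip free and irreducible and that its interior increments generate an irreducible walk on the whole lattice. They prove that the stationary distribution of a structure-reversible walk is geometric on each face. They also characterize structure-reversibility by finitely many algebraic conditions on the modeling primitives. Their class is close to, but different from, the product form class of Latouche and Miyazawa \cite{LM}. It is natural to ask whether structure-reversibility gives a closed form and a finite criterion in every dimension.

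We show that, under the same assumptions, the last dimension for these conclusions is four. For $d\le4$, the stationary distribution is geometric on each of finitely many pieces, so it has a rational generating function and a light tail, and the criterion is semialgebraic. For every $d\ge5$ and $\alpha>0$, we construct a reversible walk whose total queue length has a stationary tail of exact order $t^{-\alpha}$. In the interior it moves like $d$ independent stable $M/M/1$ queues. On one boundary face its stationary distribution is
\[
\pi(a,b,0,\dots,0)=\pi(0)\,\rho^{\gcd(a,b)}x^{\delta(a,b)},\qquad a,b\ge1,
\]
where $\rho,x\in(0,1)$ and $\delta(a,b)$ counts the subtractions in Euclid's algorithm. A second example shows that, for $d\ge5$, no finite system of equations and inequalities in real variables characterizes structure-reversibility, even if exponentials and logarithms are allowed along with polynomials.

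We also locate two related thresholds for irreducible skip free walks. If the assumption on the interior increments is dropped, the last good dimension is three. If no jump changes more than two coordinates, every dimension is good. The latter bound is sharp, since our examples for $d\ge5$ have a single pair of opposite jumps which change three coordinates.

Boundary faces are known to produce complicated behavior. Malyshev \cite{Malyshev} and Ignatyuk and Malyshev \cite{IM} relate the motion along faces to dynamical systems. Gamarnik \cite{G02,G07} uses the faces as the zero tests of a counter machine, and proves undecidability results for stability and for stationary probabilities. We borrow the idea of programming a walk by zero tests. His walks are not reversible, and their dimension grows with the machine. Danos and Oury \cite{DO} prove an undecidability result on equilibria for chains given by rewriting rules.

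Tails which are not exponential are also known in other classes. Power laws occur in the quadrant when the interior drift is zero \cite{AI}. Gamarnik and Meyn \cite{GM} give a Markovian network whose stationary distribution has all moments but no exponential moment, using a policy which depends on the actual queue lengths. Our examples are at once face homogeneous, reversible and irreducible on the whole orthant, and we prove that their dimension is the least possible. To our knowledge, the positive results of \cite{KMS} have been published only for $d=2$.

The rest of the paper has four sections. Section~\ref{sec:model} defines the model. Section~\ref{sec:positive} proves the positive results, and Section~\ref{sec:negative} gives the counterexamples. Section~\ref{sec:queue} interprets both for queueing networks. One estimate and the proofs without the assumption on the interior increments are placed in the appendices.

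\section{Reflecting random walk on the orthant and its time-reversed process}
\label{sec:model}

Let $\N=\{1,2,\dots\}$, $D=\{1,\dots,d\}$, $S=\Z_+^d$ and $U=\{-1,0,1\}^d$, and let $e_i$ be the $i$-th unit vector. For a vector $n$, put $F(n)=\{i;\,n_i\ne0\}$ and $|n|=\sum_i|n_i|$. The faces of $S$ are the sets
\[
S_F=\{n\in S;\ F(n)=F\},\qquad F\subset D,
\]
and $S_D$ is the interior. In examples we abbreviate $\{1,3,4\}$ to $134$, and so on. We write $f\asymp g$ if $f/g$ lies between two positive constants.

A (skip free) reflecting random walk $\{Z_\ell\}$ is a Markov chain on $S$ with transition probabilities
\[
P(n,n+s)=p^{F(n)}_s,\qquad s\in U.
\]
Here each $p^F$ is a probability distribution on $U$, and $p^F_s=0$ if $s_i=-1$ for some $i\notin F$. We call $p=(p^F_s)$ the primitives. A vector $s\ne0$ is a jump of the walk if $p_s^F>0$ for some $F$. The two assumptions of \cite{KMS} read as follows.
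\begin{itemize}
\item[(i)] $\{Z_\ell\}$ is irreducible on $S$.
\item[(ii)] The random walk on $\Z^d$ with increment distribution $p^D$ is irreducible.
\end{itemize}

\begin{definition}[\cite{KMS}]
The walk is structure-reversible if it has a stationary distribution $\pi$ and the reversed kernel $\pi(n')P(n',n)/\pi(n)$ is that of a reflecting random walk.
\end{definition}

Under (i), this holds if and only if there are primitives $q$ and a positive summable function $\mu$ such that
\begin{equation}\label{eq:balance}
\mu(n)\,p^{F(n)}_s=\mu(n+s)\,q^{F(n+s)}_{-s},\qquad s\in U,\quad n,n+s\in S.
\end{equation}
Indeed, summing over $s$ with $n+s$ fixed shows that such a $\mu$ is invariant (see \cite{Kelly}). The walk is reversible if we can take $q=p$.

We next say what we mean by a closed form. A cell is a set
\[
\{b+k_1v_1+\dots+k_mv_m;\ k_1,\dots,k_m\in\Z_+\},
\]
where $m\ge0$, $b\in S$, and $v_1,\dots,v_m\in S$ are linearly independent.

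\begin{definition}
A positive function $\mu$ on $S$ is piecewise geometric if $S$ is a finite disjoint union of cells, on each of which $\mu(b+\sum_jk_jv_j)=\mu(b)\prod_jx_j^{k_j}$ for some constants $x_j$.
\end{definition}

Such a $\mu$ is summable if and only if
\begin{equation}\label{eq:summable}
\mu(b+v_j)<\mu(b)\quad\text{for every cell and every $j$.}
\end{equation}
Its generating function is the sum over the cells of $\mu(b)z^b/\prod_j(1-x_jz^{v_j})$, which is rational. If it is summable, it has a light tail, that is, $\mu(n)\le C\theta^{|n|}$ for some $C$ and some $\theta<1$.

We use the following standard facts. A subset of $S$ is called semilinear if it is definable in the first order theory of $(\Z,+,<)$. These sets include those defined by linear equations and inequalities with integer coefficients. They are closed under Boolean operations, and under images and preimages by integer affine maps. Every semilinear set is a finite disjoint union of cells \cite{GS,ES,Ito}. Hence, if $S$ is covered by finitely many semilinear sets on each of which $\log\mu$ agrees with an affine function, then $\mu$ is piecewise geometric, with cells which depend only on the cover.

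\section{Closed form under structure-reversibility}
\label{sec:positive}

Recall that a set is semialgebraic if it is a finite union of sets, each defined by finitely many polynomial equations and inequalities.

\begin{theorem}\label{thm:positive}
Assume (i) and one of the following conditions.
\begin{itemize}
\item[(A)] $d\le4$, and (ii) holds.
\item[(B)] $d\le3$.
\item[(C)] Every jump has at most two nonzero coordinates.
\end{itemize}
If the walk is structure-reversible, then $\pi$ is piecewise geometric, and hence has a rational generating function and a light tail. Moreover, for each fixed $d$, the primitives of the structure-reversible walks satisfying these assumptions form a semialgebraic set.
\end{theorem}

\begin{remark}\label{rem:shape}
Under (A), the proof gives the pieces explicitly. For $d\le3$, $\pi$ is geometric on every face. For $d=4$, the same is true once each two dimensional face is cut into its diagonal and the two sides of the diagonal. The proof of the last assertion of the theorem shows that the polynomials exist, but does not list them.
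\end{remark}

In the following lemmas, $d$ is arbitrary, (i) holds, and $\mu$ is any positive solution of \eqref{eq:balance}, summable or not. Put $h=\log\mu$, and let $r=(p+q)/2$ be the usual additive symmetrization. Adding \eqref{eq:balance} for $(n,s)$ and for $(n+s,-s)$ gives
\[
\mu(n)\,r_s^{F(n)}=\mu(n+s)\,r_{-s}^{F(n+s)}.
\]
Let $G$ be the undirected graph on $S$ whose edges are the pairs $\{n,n+s\}$ with $s\ne0$ and $r_s^{F(n)}>0$. It is connected by (i), and along each edge
\begin{equation}\label{eq:edge}
h(n+s)-h(n)=\log r_s^{F(n)}-\log r_{-s}^{F(n+s)}.
\end{equation}
We call $h$ piecewise affine on a set if the set is a finite union of semilinear sets, determined by $G$ alone, on each of which $h$ agrees with an affine function.

\begin{lemma}\label{lem:slide}
Let $\{n,n+s\}$ be an edge, and let $K=F(n)\cup F(s)$. Then $r_s^K$ and $r_{-s}^K$ are positive. Put $\lambda_s^K=\log(r_s^K/r_{-s}^K)$. If $k\in\N$, $m\in S_{F(n)}$ and $m+ks\in S_{F(n+s)}$, then
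\[
h(m+ks)-h(m)=h(n+s)-h(n)+(k-1)\lambda_s^K.
\]
\end{lemma}

\begin{proof}
Note that $K=F(n)\cup F(n+s)$. The states $3n$, $3n+s$ and $3n+2s$ therefore have supports $F(n)$, $K$ and $K$. The first two form an edge, so $r_{-s}^K>0$. Then the last two form an edge, so $r_s^K>0$. The states $m+js$ with $0<j<k$ are proper convex combinations of $m$ and $m+ks$, so they lie in $S_K$. Summing \eqref{eq:edge} over the $k$ steps gives the formula.
\end{proof}

The next lemma is the main tool. If a path to the origin splits into parts which move separately, then each part can be magnified by its own factor.

\begin{lemma}\label{lem:scale}
Let $n_0,n_1,\dots,n_N=0$ be a path in $G$. Suppose that $n_\ell=\sum_{c\in C}n_\ell^c$, where $C$ is finite and $n_\ell^c\in S$, and that only one summand changes at each step. Then $h(\sum_ck_cn_0^c)$ is an affine function of $(k_c)\in\N^C$. In particular,
\begin{equation}\label{eq:ray}
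\text{for every $n\in S$, the function $t\mapsto h(tn)$ is affine on $\N$.}
\end{equation}
\end{lemma}

\begin{proof}
The state $m_\ell=\sum_ck_cn_\ell^c$ has the same support as $n_\ell$. If the summand $c$ changes at step $\ell$, then $m_{\ell+1}-m_\ell=k_c(n_{\ell+1}-n_\ell)$. By Lemma~\ref{lem:slide}, $h(m_{\ell+1})-h(m_\ell)$ is affine in $k_c$. We sum over $\ell$ and use $m_N=0$. For \eqref{eq:ray}, take any path from $n$ to $0$ and a single summand.
\end{proof}

Thus a structure-reversible walk satisfying (i) is exactly geometric along every ray $\{tn;\,t\in\N\}$, in every dimension. Also, if $h$ agrees with an affine function at $tn$ for all large $t$, then it does so at $n$.

\begin{lemma}\label{lem:bulk}
Under (ii), there are $\xi\in\mathbb{R}^d$ and constants $c_F$ such that $h(n)=c_F+\langle\xi,n\rangle$ on $S_F$ whenever $|F|\ge d-1$.
\end{lemma}

\begin{proof}
By (ii), each $e_i$ is a sum of interior jumps. So there is an $L$ such that, if all coordinates of $n$ are at least $L$, a fixed sequence of jumps leads from $n$ to $n+e_i$ within $S_D$. By \eqref{eq:edge}, $h(n+e_i)-h(n)$ is then a constant $\xi_i$. Hence $h(n)=c_D+\langle\xi,n\rangle$ for such $n$, and \eqref{eq:ray} extends this to $S_D$.

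Let $F=D\setminus\{i\}$. By (ii), there is an $s$ with $s_i=1$ and $r^D_{-s}>0$. For $n\in S_F$ and $t\ge2$, the state $tn+s$ lies in $S_D$ and is adjacent to $tn$. By \eqref{eq:edge}, $h(tn+s)-h(tn)$ is a constant. This gives the formula at $tn$, and \eqref{eq:ray} gives it at $n$.
\end{proof}

\begin{lemma}\label{lem:twoface}
Let $F=\{i,j\}$, let $s\ne0$ satisfy $r_s^F>0$, and put $K=F\cup F(s)$.
\begin{itemize}
\item[(a)] If $K=F$, then $h$ is affine on each of the three parts of $S_F$ given by $n_i>n_j$, $n_i=n_j$ and $n_i<n_j$.
\item[(b)] If $h$ is affine, or piecewise affine, on $S_K$, then it is so on $S_F$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:slide}, $r^F_{-s}>0$, so we may assume that $s$ has an entry $-1$. For $n\in S_F$, let $k(n)=\min\{n_l;\,s_l=-1\}$. On each of the three parts, $k(n)$ is linear, and $n+k(n)s$ stays in one face of dimension at most one. On that face $h$ is affine by \eqref{eq:ray}. By Lemma~\ref{lem:slide}, $h(n+k(n)s)-h(n)$ is affine in $k(n)$. This proves (a).

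(b) For $n\in S_F$ and $t\ge2$, we have $tn+s\in S_K$, and $h(tn+s)-h(tn)$ is a constant $c$. By \eqref{eq:ray},
\[
h(n)=2h(2n)-h(3n)=2h(2n+s)-h(3n+s)-c.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pairs}
Under (C), $h$ is piecewise affine on $S$.
\end{lemma}

\begin{proof}
The jumps of $q$ are the negatives of those of $p$, so each edge of $G$ changes at most two coordinates. Fix $n\ne0$ and a path from $n$ to $0$. Start with $n_i$ tokens at coordinate $i$. At a step $s$, remove one token from each coordinate with $s_i=-1$, and create a new token at each coordinate with $s_i=1$. Every token is eventually removed.

Form a directed multigraph with one vertex for each step and one initial vertex for each initial token. Each token is an arc from the vertex which creates it to the step which removes it. For a connected component $c$, let $n_\ell^c$ count, by coordinates, the tokens of $c$ present at time $\ell$. This decomposition satisfies the hypothesis of Lemma~\ref{lem:scale}. All vertices have degree at most two, and initial vertices have degree one. So a component has at most two initial vertices, that is, $|n_0^c|\le2$.

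Let $V$ be the set of nonzero vectors among the $n_0^c$, and let $m_v$ be the number of components with $n_0^c=v$. Then $n$ belongs to the semilinear set
\[
C_V=\Big\{\sum_{v\in V}k_vv;\ k\in\N^V\Big\}.
\]
Magnifying one component for each $v$, we get from Lemma~\ref{lem:scale} that
\[
h\Big(\sum_vk_vv\Big)=\beta_0+\sum_v\beta_vk_v
\]
whenever all $k_v\ge m_v$, for some constants $\beta_0,\beta_v$. By \eqref{eq:ray}, this holds for all $k\in\N^V$. An integer relation among the vectors of $V$ is a difference of two elements of $\N^V$, so the $\beta_v$ satisfy the same relation. Hence $h$ agrees with an affine function on $C_V$. There are only finitely many possible sets $V$, and those which occur give a cover of $S\setminus\{0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
We first show that $h$ is piecewise affine on $S$. Under (A), it is affine on the faces with $|F|\le1$ by \eqref{eq:ray}, and on those with $|F|\ge3$ by Lemma~\ref{lem:bulk}. If $|F|=2$, then $r_s^F>0$ for some $s\ne0$ because $G$ is connected, and one of the two parts of Lemma~\ref{lem:twoface} applies. Case (C) is Lemma~\ref{lem:pairs}, and case (B) is proved in Appendix~\ref{app:three}. Thus every positive solution of \eqref{eq:balance} is piecewise geometric, with cells determined by $G$. This proves the first assertion.

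For the second, fix which entries of $p$ and $q$ are positive. There are finitely many choices, and each determines $G$ and whether the assumptions hold. Discard the choices for which exactly one side of some equation in \eqref{eq:balance} vanishes.

For a remaining choice, \eqref{eq:balance} prescribes the ratio $\mu(n+s)/\mu(n)$ along every possible transition. As in Kolmogorov's criterion, a solution exists if and only if these ratios multiply to one around every closed path, where a transition traversed backward contributes the inverse ratio. Each such condition sets a Laurent monomial in the positive entries of $(p,q)$ equal to one. The exponent vectors generate a subgroup of a lattice of finite rank, so finitely many of the conditions imply the rest.

When they hold, each $\mu(n)/\mu(0)$ is a fixed Laurent monomial, and summability amounts to the finitely many inequalities \eqref{eq:summable}. So the pairs $(p,q)$ which admit a positive summable solution form a semialgebraic set. Its projection to $p$ is semialgebraic by the Tarski--Seidenberg theorem.
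\end{proof}

\section{Counterexamples in dimension five}
\label{sec:negative}

The next three theorems show that none of the bounds in (A), (B) and (C) can be raised. Put $s_*=e_3-e_1-e_2$.

\begin{theorem}\label{thm:tail}
For every $d\ge5$ and $\alpha>0$, there is a reversible reflecting random walk satisfying (i) and (ii) such that
\begin{equation}\label{eq:tail}
\sum_{|n|>t}\pi(n)\asymp t^{-\alpha},\qquad t\ge1.
\end{equation}
All its jumps other than $\pm s_*$ are of the form $\pm e_i$ or $e_j-e_i$.
\end{theorem}

\begin{theorem}\label{thm:criterion}
For every $d\ge5$, there is a family of reflecting random walks satisfying (i) and (ii), with jumps of the same forms and with primitives affine in $(\rho,\sigma)\in(0,1)^2$, whose members are structure-reversible if and only if
\begin{equation}\label{eq:psi}
\rho<\psi(\sigma)\equiv\min_{k\in\N}\ \sigma^k\,2^{k(k-1)/2}.
\end{equation}
In that case they are reversible. Consequently, the set of primitives of the structure-reversible walks satisfying (i) and (ii) is not semialgebraic, nor is it definable in any o-minimal expansion of the real field.
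\end{theorem}

\begin{theorem}\label{thm:four}
Let $d=4$. For every $\alpha>0$, some reversible reflecting random walk satisfying (i), but not (ii), obeys \eqref{eq:tail}. There is also a family satisfying (i), but not (ii), with primitives affine in $(\rho,\sigma)\in(0,1)^2$, for which structure-reversibility is equivalent to \eqref{eq:psi}.
\end{theorem}

\begin{remark}
The real field with the exponential function is o-minimal \cite{Wilkie}. So Theorem~\ref{thm:criterion} excludes every finite criterion built from polynomials, $\exp$ and $\log$, even with quantifiers over auxiliary real numbers. The conditions (a1)--(a3) and (a5) of \cite{KMS} are a criterion of this kind.
\end{remark}

All the examples come from one construction, which attaches trees to a product form walk. A \emph{rule} is a pair $(s,B)$ with $s\in U\setminus\{0\}$ and $B\subset D\setminus F(s)$. It applies at $n\in S$ if
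\[
n+s\in S\quad\text{and}\quad F(n)\setminus F(s)=B.
\]
This depends only on $F(n)$. Given at most five rules, let $W$ be the set of states at which some rule applies, and let $\cW=\{F(n);\,n\in W\}$. We require two conditions.
\begin{itemize}
\item[(b1)] Exactly one rule $(s,B)$ applies at each $n\in W$. The iterates of the map $\varphi(n)=n+s$ leave $W$ from every starting state.
\item[(b2)] The family of subsets of $D$ outside $\cW$ contains $\emptyset$, and is connected under adding or deleting one element.
\end{itemize}
Let $\rho\in(0,1)$ and $\varepsilon=1/(2d+10)$, and define the following transitions.
\begin{itemize}
\item If neither $F(n)\setminus\{i\}$ nor $F(n)\cup\{i\}$ is in $\cW$, then $P(n,n+e_i)=\varepsilon\rho$ and $P(n+e_i,n)=\varepsilon$.
\item If $n\in W$, then $P(n,\varphi(n))=\varepsilon u$ and $P(\varphi(n),n)=\varepsilon w$. The forward weight $u$ and the backward weight $w$ lie in $(0,1]$. Each may depend on the rule and on the face from which that transition starts. Weights equal $1$ unless stated otherwise.
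\end{itemize}
With the remaining probability, the chain does not move.

\begin{lemma}\label{lem:construction}
Under (b1) and (b2), this chain is a reflecting random walk satisfying (i). It satisfies (ii) if all sets in $\cW$ have at most $d-2$ elements. Define $\mu$ by
\begin{equation}\label{eq:mu}
\mu(n)=\rho^{|n|}\quad(n\notin W),\qquad
\mu(n)=\frac{P(\varphi(n),n)}{P(n,\varphi(n))}\,\mu(\varphi(n))\quad(n\in W).
\end{equation}
If $\mu$ is summable, the walk is reversible and $\pi$ is proportional to $\mu$. Otherwise it has no stationary distribution.
\end{lemma}

\begin{proof}
A rule $(s,B)$ can be used backward from $m$ if and only if $m-s\in S$ and $F(m)\setminus F(s)=B$, which depends only on $F(m)$. The availability of each transition of the first kind also depends only on the current face. So the chain is a reflecting random walk.

By (b1), every state leads out of $W$. From there we follow a sequence of faces given by (b2), adding a unit to a coordinate or emptying a coordinate at each stage, and reach $0$. Every transition can be undone, so (i) holds. If the sets in $\cW$ have at most $d-2$ elements, all the jumps $\pm e_i$ are possible in the interior, which gives (ii).

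By (b1), $\mu$ is well defined and the pairs $\{n,\varphi(n)\}$ are distinct. They differ from the pairs of the first kind, which lie outside $W$. So $\mu$ satisfies detailed balance on every pair, and is invariant. Finally, an irreducible chain with a stationary distribution has only one invariant measure, up to a factor.
\end{proof}

\begin{remark}
The descriptions in Remark~\ref{rem:shape} cannot be simplified. For $d=3$, the single rule $(-e_1,\emptyset)$ with $w=\rho/2$ gives $\mu(a,0,0)=(\rho/2)^a$. So the rate on an axis may differ from the interior rate, which is impossible for $d=2$ under (ii). For $d=4$, the single rule $(-e_1-e_2,\emptyset)$ with $w=\rho$ gives $\mu(a,b,0,0)=\rho^{\max(a,b)}$. So the cut along the diagonal is needed.
\end{remark}

For Theorem~\ref{thm:tail}, we use the following rules.
\begin{equation}\label{eq:euclid}
\begin{array}{c|ccccc}
s& s_* & e_4-e_3 & e_2-e_4 & e_5-e_3 & e_1-e_5\\
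B&\emptyset&1&1&2&2\\ \hline
\text{applies on}&12,\,123&13,\,134&14,\,124&23,\,235&25,\,125
\end{array}
\end{equation}
The two backward transitions which start from the face $12$, namely $e_4-e_2$ and $e_5-e_1$, have weight $x\in(0,1)$. All other weights are $1$.

We omit trailing zero coordinates, so that a pair $(a,b)\in\N^2$ is also a state in the face $12$. Let $\delta(a,b)$ be the number of times the smaller entry must be subtracted from the larger until the two are equal.

\begin{lemma}\label{lem:euclid}
For $d\ge5$, the rules \eqref{eq:euclid} satisfy (b1) and (b2), and
\[
\mu(a,b)=\rho^{\gcd(a,b)}x^{\delta(a,b)},\qquad (a,b)\in\N^2.
\]
The set $W$ is the disjoint union of the states $(j,j,g-j)$ with $1\le j\le g$, at which $\mu=\rho^g$, and of sets $A(v)$, $v\in\N^2$. The set $A(v)$ has $3|v|$ elements, and each $n\in A(v)$ satisfies
\[
\mu(n)=x\mu(v),\qquad |v|\le|n|\le2|v|.
\]
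\end{lemma}

\begin{proof}
We first check (b2). Among the subsets of $\{1,\dots,5\}$ outside $\cW$, the pairs are $15,24,34,35,45$ and the triples are $135,145,234,245,345$. Each of these triples contains one of these pairs, and each quadruple contains one of these triples. No singleton, no set of four or more elements, and no set with an element larger than $5$ is in $\cW$. So every set outside $\cW$ can be reduced to $\emptyset$ by deletions without entering $\cW$.

The ten faces in \eqref{eq:euclid} are distinct. If $a>b$, the first three rules apply $b$ times each:
\[
(a,b)\to(a-b,0,b)\to(a-b,0,0,b)\to(a-b,b).
\]
If $a<b$, the first, fourth and fifth rules apply $a$ times each:
\[
(a,b)\to(0,b-a,a)\to(0,b-a,0,0,a)\to(a,b-a).
\]
If $a=b$, the first rule leads in $a$ steps to $(0,0,a)\notin W$. In each case, call the sequence of states visited, without the final one, the run from $(a,b)$.

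Each $n\in W$ lies on exactly one run. In the faces $12,123$, it is the run from $(n_1+n_3,n_2+n_3)$. In the faces $13,134,14,124$, it is the run from $(n_1+b,b)$ with $b=n_2+n_3+n_4$. In the other four faces, it is the run from $(a,n_2+a)$ with $a=n_1+n_3+n_5$. Since Euclid's algorithm terminates, (b1) holds.

By \eqref{eq:mu}, $\mu$ is constant on each run. Its value is $\rho^g$ on the run from $(g,g)$, and $x\mu(v)$ on a run which leads to the pair $v$. This gives the formula for $\mu(a,b)$. For $v=(a,b)$, let $A(v)$ be the union of the runs from $(a+b,b)$ and from $(a,a+b)$. They have $3b$ and $3a$ states, with norms between $|v|$ and $2|v|$.
\end{proof}

Let $T$ be the set of coprime pairs in $\N^2$. It is a binary tree, the tree of Calkin and Wilf \cite{CW}. The root is $(1,1)$, the children of $(a,b)$ are $(a+b,b)$ and $(a,a+b)$, and $\delta$ is the depth. The norms of the two children of $v$ add up to $3|v|$.

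\begin{lemma}\label{lem:tree}
For every $\alpha>0$ there is an $x\in(0,1/3)$ such that
\[
H(t)\equiv\sum_{v\in T,\ |v|>t}|v|\,x^{\delta(v)}\asymp(1+t)^{-\alpha},\qquad t\ge0.
\]
\end{lemma}

We prove this estimate in Appendix~\ref{app:tree}.

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Use the rules \eqref{eq:euclid} with $x$ from Lemma~\ref{lem:tree}. The sets in $\cW$ have at most $3\le d-2$ elements, so (i) and (ii) hold. Every pair is uniquely $gv$ with $g\in\N$ and $v\in T$, and $A(gv)$ has mass $3xg\rho^g|v|x^{\delta(v)}$. Hence the mass of the states with $|n|>t$ in the sets $A(\cdot)$ lies between
\[
3x\rho H(t)\qquad\text{and}\qquad 3x\sum_{g\ge1}g\rho^gH\Big(\frac{t}{2g}\Big).
\]
Both bounds are finite for $t=0$. Both are of order $t^{-\alpha}$ for $t\ge1$, because $\sum_gg^{1+\alpha}\rho^g<\infty$. All other states satisfy $\mu(n)\le\rho^{|n|/2}$. So $\mu$ is summable, and Lemma~\ref{lem:construction} gives \eqref{eq:tail}.
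\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
We now use the rules
\begin{equation}\label{eq:loop}
\begin{array}{c|cccc}
s& s_* & e_4-e_2 & e_1-e_3 & e_2-e_4\\
B&\emptyset&3&4&1\\ \hline
\text{applies on}&12,\,123&23,\,234&34,\,134&14,\,124
\end{array}
\end{equation}
with $u=\sigma$ for the first rule and $w=1/2$ for the last. The primitives are affine in $(\rho,\sigma)$. The ratio $\mu(n)/\mu(\varphi(n))$ equals $1/\sigma$, $1$, $1$ and $1/2$ for the four rules, respectively.

The sets outside $\cW$ are $\emptyset$, the singletons, $13$, $24$, $1234$, and all sets with an element larger than $4$. The set $1234$ is joined to the others through $12345$, so (b2) holds. If $b\le a$, the first rule leads from $(a,b)$ in $b$ steps to $(a-b,0,b)\notin W$. If $b>a$, the four rules lead in $2b$ steps in total through
\[
(a,b)\to(0,b-a,a)\to(0,0,a,b-a)\to(a,0,0,b-a)\to(a,b-a).
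\]
Every state of $W$ is on one of these runs, so (b1) holds. Lemma~\ref{lem:construction} gives (i) and (ii), and \eqref{eq:mu} gives
\[
\mu(a,b)=\rho^a\sigma^{-b}\quad(b\le a),\qquad
\mu(a,b)=\sigma^{-a}2^{-(b-a)}\mu(a,b-a)\quad(b>a).
\]
Put $f_k=\rho\,\sigma^{-k}2^{-k(k-1)/2}$ for $k\ge0$. Since $f_{k+1}/f_k=\sigma^{-1}2^{-k}$, induction on $k$ yields
\begin{equation}\label{eq:fk}
\mu(a,ka+j)=f_k^{\,a-j}f_{k+1}^{\,j},\qquad k\ge0,\quad 1\le j\le a.
\end{equation}

In particular, $\mu(a,ka)=f_k^{\,a}$ for $k\ge1$. So summability requires $f_k<1$ for all $k\ge1$, which is \eqref{eq:psi}. Conversely, assume \eqref{eq:psi}. As $f_0=\rho<1$ and $f_k^{1/(k+1)}\to0$, there is a $\theta<1$ with $f_k\le\theta^{k+1}$ for all $k\ge0$. Then \eqref{eq:fk} gives $\mu(a,b)\le\theta^{a+b}$.

Along the run from $(a,b)$, $\mu$ decreases under the first rule and is nondecreasing afterward. So it is at most $\theta^{a+b}$ if $b\le a$, and at most $\max(\mu(a,b),\mu(a,b-a))\le\theta^b$ if $b>a$. The mass of $W$ is therefore at most $\sum_{a,b}2b\,\theta^{\max(a,b)}<\infty$. By Lemma~\ref{lem:construction}, the first two assertions follow.

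If the set in the last assertion were definable in an o-minimal expansion of the real field, then $\psi$ would be definable too. A definable function of one variable is differentiable outside a finite set \cite[Chapter 7]{vdD}. But $\psi(\sigma)=\sigma^k2^{k(k-1)/2}$ for $2^{-k}\le\sigma<2^{-k+1}$, so $\psi$ has a corner at every $2^{-k}$, $k\in\N$. This contradiction also covers the semialgebraic case.
\end{proof}

Theorem~\ref{thm:four} is obtained by modifying \eqref{eq:loop}; see Appendix~\ref{app:four}.

\section{Application to a queueing network}
\label{sec:queue}

Regard $n_i$ as the number of customers at node $i$. We say that the network has no simultaneous movement if each jump is an arrival $e_i$, a departure $-e_i$ or a transfer $e_j-e_i$. The rates may depend in any way on which nodes are empty. The two node networks of \cite[Section 5]{KMS} are of this type. For such networks, case (C) of Theorem~\ref{thm:positive} takes an explicit form.

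\begin{corollary}\label{cor:single}
A network with no simultaneous movement satisfying (i) is structure-reversible if and only if there are primitives $q$ and constants $c_F>0$ and $\eta_{F,i}\in(0,1)$ such that
\[
\mu(n)=c_F\prod_{i\in F}\eta_{F,i}^{\,n_i},\qquad n\in S_F,
\]
satisfies \eqref{eq:balance} for $n\in\{0,1,2,3\}^d$. In this case $\pi$ is proportional to $\mu$.
\end{corollary}

\begin{proof}
For necessity, apply the proof of Lemma~\ref{lem:pairs} to $n=\sum_{i\in F}e_i$. Each step now removes at most one token and creates at most one. So each component is a directed path, and has at most one initial vertex. By Lemma~\ref{lem:scale}, $\log\pi$ is affine on $S_F$, and summability gives $\eta_{F,i}<1$.

For sufficiency, fix $s$ and the two faces in \eqref{eq:balance}. The relevant states $n$, if any, form a product of sets of the forms $\{0\}$, $\{1\}$, $\N$ and $\N\setminus\{1\}$. On this product both sides are multiples of exponential functions. They agree everywhere if they agree at the least point and at its neighbors in the coordinate directions, and these lie in $\{0,1,2,3\}^d$.
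\end{proof}

The jump $s_*$ assembles one customer from node 1 and one from node 2 into a customer at node 3, and $-s_*$ takes the assembly apart. By Theorem~\ref{thm:tail}, this one reversible operation is enough to destroy the conclusion of Corollary~\ref{cor:single}.

For a numerical example, take the network \eqref{eq:euclid} with $d=5$, $\rho=1/2$ and $x=1/4$. Each of the $22$ faces outside $\cW$ has $\mu$-mass one. The norms of the pairs at depth $k$ in $T$ sum to $2\cdot3^k$, so Lemma~\ref{lem:euclid} gives
\[
\sum_{n\in W}\mu(n)=\sum_{g\ge1}g\rho^g\Big(1+\frac{6x}{1-3x}\Big)=14.
\]
Hence the network is stable, $\pi(n)=2^{-|n|}/36$ outside $W$, and
\[
\pi(a,b,0,0,0)=\frac1{36}\,2^{-\gcd(a,b)}\,4^{-\delta(a,b)},\qquad a,b\ge1.
\]

Let $Q_k$ and $R_k$ be the sums of $a^2+b^2$ and of $ab$ over the pairs at depth $k$ in $T$. Then $Q_{k+1}=3Q_k+4R_k$ and $R_{k+1}=Q_k+2R_k$, so both grow at the rate $(5+\sqrt{17})/2>4$. The sets $A(v)$ with $v\in T$ alone give
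\[
\sum_n|n|\,\pi(n)\ge\frac{3x\rho}{36}\sum_{k\ge0}4^{-k}(Q_k+2R_k)=\infty.
\]
Thus this five node network is reversible, has rational transition probabilities, and is geometric along every ray, but its mean total queue length is infinite.

\appendix

\section{Proof of Theorem~\ref{thm:positive} under (B)}
\label{app:three}

We show that $h$ is piecewise affine on $S$. For $d\le2$, this follows from \eqref{eq:ray} and Lemma~\ref{lem:twoface}(a). Let $d=3$. Call a face good if it has dimension at most one, or if Lemma~\ref{lem:twoface}(a) applies to it. On good faces, $h$ is piecewise affine. By Lemma~\ref{lem:twoface}(b), it remains to treat $S_D$. The set $\Sigma=\{s\ne0;\,r^D_s>0\}$ is nonempty by (i), and symmetric by Lemma~\ref{lem:slide}. There are two cases.

First suppose that $\Sigma$ consists of two opposite vectors. Every edge at a state outside the good faces has $K=D$ in Lemma~\ref{lem:slide}, so its direction is in $\Sigma$. A shortest path from $n\in S_D$ to the good faces is therefore straight. It ends at $n+n_is$ for some $s\in\Sigma$ and some $i$ with $s_i=-1$. Fix $s$, $i$ and the face of the end point. The corresponding states $n$ form a semilinear set, and on it Lemma~\ref{lem:slide} gives
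\[
h(n)=h(n+n_is)-n_i\lambda_s^D+\text{constant}.
\]
Hence $h$ is piecewise affine on $S_D$.

Otherwise $\Sigma$ contains linearly independent vectors $s$ and $s'$. Put $\Delta(n)=\det(s,s',n)$. Choose a linear form $\lambda$ with $\lambda(s)=\lambda_s^D$ and $\lambda(s')=\lambda_{s'}^D$, and let $g=h-\lambda$. Then $g$ is unchanged by steps $\pm s,\pm s'$ within $S_D$.

Let $m,n\in S_D$ satisfy $\Delta(m)=\Delta(n)$. Then $m-n$ is a rational combination of $s$ and $s'$. For each multiple $t$ of a common denominator, the steps $\pm s,\pm s'$ join $tm$ to $tn$ within a distance of the segment that is bounded in $t$. For large $t$ this path lies in $S_D$. So $g(tm)=g(tn)$ for infinitely many $t$, and \eqref{eq:ray} gives $g(m)=g(n)$.

In particular, $g$ is constant on the part of $S_D$ where $\Delta=0$. If the part where $\Delta>0$ is nonempty, fix $m$ in it and write $g(tm)=c+\beta t$. For any $n$ in this part,
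\[
g(t\Delta(m)n)=g(t\Delta(n)m)=c+\beta t\Delta(n),\qquad t\in\N.
\]
By \eqref{eq:ray}, $g(n)=c+\beta\Delta(n)/\Delta(m)$, which is affine in $n$. The remaining part is treated with $-\Delta$ in place of $\Delta$. \qed

\section{Proof of Lemma~\ref{lem:tree}}
\label{app:tree}

The mechanism is that of Kesten's power laws for products of random matrices \cite{Kesten}, but a direct argument suffices here. Let $\gamma=1+\alpha$, $L(a,b)=(a+b,b)$ and $R(a,b)=(a,a+b)$. For $v\in\Z_+^2$, put
\[
\Phi_k(v)=\sum_M|Mv|^\gamma,
\]
where $M$ runs over the $2^k$ words of length $k$ in $L$ and $R$. By symmetry, $\Phi_k(e_1)=\Phi_k(e_2)$; denote this number by $z_k$. For $v=(a,b)$ we have $|Mv|=a|Me_1|+b|Me_2|$. Keeping the term with the larger coefficient gives a lower bound, and convexity gives an upper bound:
\[
2^{-\gamma}|v|^\gamma z_k\le\Phi_k(v)\le|v|^\gamma z_k.
\]
Summing over $v=Me_1$ for the words $M$ of length $l$, we obtain $2^{-\gamma}z_kz_l\le z_{k+l}\le z_kz_l$. By Fekete's lemma, applied to $z_k$ and to $2^{-\gamma}z_k$, the limit $\Lambda=\lim z_k^{1/k}$ exists and $\Lambda^k\le z_k\le2^\gamma\Lambda^k$. Thus
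\begin{equation}\label{eq:Phi}
\Phi_k(v)\asymp\Lambda^k|v|^\gamma\quad\text{uniformly in $k\ge0$ and $v\ne0$.}
\end{equation}
Since $\sum_M|Mv|=3^k|v|$, Jensen's inequality gives $\Lambda\ge2(3/2)^\gamma>3$. We take $x=1/\Lambda$.

For $t\ge2$, let $T_t$ be the set of $v\in T$ with $|v|>t$ whose parent has norm at most $t$. Its elements satisfy $t<|v|\le2t$. Each pair of $T$ with norm larger than $t$ lies in the subtree of exactly one element of $T_t$. This includes all pairs at any depth $k\ge t$, so for such $k$
\[
\Phi_k((1,1))=\sum_{v\in T_t}\Phi_{k-\delta(v)}(v).
\]
By \eqref{eq:Phi}, it follows that $\sum_{v\in T_t}x^{\delta(v)}\asymp t^{-\gamma}$. Summing over the subtrees, we get
\[
H(t)=\frac1{1-3x}\sum_{v\in T_t}|v|\,x^{\delta(v)}\asymp t^{1-\gamma}=t^{-\alpha}.
\]
For $0\le t<2$, we have $H(t)=2/(1-3x)$. \qed

\section{Proof of Theorem~\ref{thm:four}}
\label{app:four}

Let $d=4$. Add to \eqref{eq:loop} the rule $(-e_4,123)$ with $w=1/2$. It applies exactly in the interior, and leads to the face $123$. The sets outside $\cW$ are now $\emptyset$, the singletons, $13$ and $24$. So (b1), (b2) and (i) hold. The interior jumps are $\pm e_4$, so (ii) fails. We have
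\begin{equation}\label{eq:interior}
\mu(n+je_4)=2^{-j}\mu(n),\qquad n\in S_{123},\quad j\in\N.
\end{equation}
Thus the interior has the same mass as the face $123$, and $\mu$ is again summable if and only if \eqref{eq:psi} holds. This proves the second assertion.

For the first, keep the added rule, and replace the second rule of \eqref{eq:loop} by $(e_4-e_2-e_3,\emptyset)$. It applies on the same faces $23$ and $234$. Give weight $x$ to the backward transition from the face $12$, keep $w=1/2$ for the added rule, and let all other weights be $1$. The first two rules decrease the norm, and the next two preserve it and lead to the face $12$. So (b1) still holds, as do (b2) and \eqref{eq:interior}.

The four rules other than the added one can be used backward from the faces
\[
3,\,13,\,23,\,123;\qquad 4,\,24,\,34,\,234;\qquad 14,\,134;\qquad 12,\,124,
\]
respectively. These lists are disjoint and include all faces of $W\setminus S_D$. Hence $W\setminus S_D$ is a disjoint union of infinite paths, one attached to each state $m$ in the faces $3,13,4,24$.

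Along the path from $m$, the norm is nondecreasing. The path first meets the face $12$ after at most $2|m|$ steps, with norm at most $3|m|$, and up to that point $\mu=\rho^{|m|}$. It then repeats the circuit
\[
(a,b)\to(a,0,0,b)\to(0,0,a,b)\to(0,b,a+b)\to(a+b,a+2b),
\]
which has $2a+3b$ steps. The matrix of $(a,b)\mapsto(a+b,a+2b)$ is positive, with largest eigenvalue $\kappa=(3+\sqrt5)/2$. So, uniformly in $m$ and $k\ge1$, both the number and the norms of the states entered in the $k$-th circuit are of order $|m|\kappa^k$. At each of them $\mu=\rho^{|m|}x^k$.

Take $x=\kappa^{-1-\alpha}$. The $k$-th circuit then has mass of order $|m|\rho^{|m|}\kappa^{-\alpha k}$. Hence the part of the path with $|n|>t$ has mass at most $C|m|^{1+\alpha}\rho^{|m|}t^{-\alpha}$, with $C$ independent of $m$ and $t\ge1$. For $m=e_3$ this mass is at least a positive constant times $t^{-\alpha}$. Summing over $m$ shows that the tail of $\mu$ on $W\setminus S_D$ is of order $t^{-\alpha}$.

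By \eqref{eq:interior}, splitting according to $|n|>t/2$ or $j>t/2$, the interior adds $O(t^{-\alpha})$. The states outside $W$ add an exponentially small term. Lemma~\ref{lem:construction} now gives \eqref{eq:tail}. \qed

\end{document}
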